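# Exact Replication of Finite-Valued Functionals, Regeneration and Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Harris chain whose regeneration cycles can be simulated and whose cycle length is known to satisfy $E\tau^p\le M$ for some $p>1$. Blanchet and Meng (2005) obtained one exact stationary draw from this information, at infinite expected cost, and advised against multiple replications. We ask what $n$ independent exact draws cost when they are produced together. We treat functions of the state with finitely many values, all of positive stationary probability. We construct a sampler whose number of cycles $N$ satisfies $E\min(N,t)=O(\min\{t,\,n+\sqrt n\,t^{1/p}\})$ for all $n,t\ge1$, with a constant depending on the chain. When the function is non-constant and $E\tau^p<M$, this order is optimal among samplers that use only the cycles and the moment bound. Thus the cost is linear in $n$, in probability, if $p\ge2$, and of order $n^{p/(2p-2)}$ if $p<2$. Repeating any one-draw sampler of this kind costs at least order $n^{p/(p-1)}$.

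## 1 Introduction

Let $X=(X_k:k\ge0)$ be a positive recurrent Harris chain on a Polish space $\mathcal X$ with kernel $P$. Assume that there is a set $C$ such that

1. $X$ reaches $C$ almost surely from every state, and

2. $P(x,\cdot)\ge\lambda v(\cdot)$ for $x\in C$, where $\lambda>0$ and $v$ is a probability measure.

Nummelin's (1978) splitting cuts a run started from $v$ into iid cycles distributed as $(X_0,\dots,X_{\tau-1})$. We assume that these cycles can be simulated. Fix $f:\mathcal X\to\{1,\dots,d\}$ with $d\ge2$, and let $W_j$ count the steps of a cycle at which $f=j$. Then

$$\pi_j\triangleq P(f(X_\infty)=j)=EW_j/E\tau .$$

Throughout we assume that $\pi_j>0$ for every $j$, although no lower bound need be known. For $g:\mathcal X\to(0,1)$, appending an independent uniform variable $U$ to the state and recording whether $U\le g(X)$ fits this setting. It gives Bernoulli draws with mean $Eg(X_\infty)$.

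Building on Asmussen, Glynn and Thorisson (1992), Blanchet and Meng (2005) showed that a bound on a moment of $\tau$ of order above one permits exact sampling. Their Proposition 2 shows that their algorithm needs infinitely many cycles on average, and they conclude that it should not be used for multiple replications. Flegal and Herbei (2012, Remark 3), who implemented the method, agree. This leaves a question that we have not seen addressed. *How many cycles are needed for $n$ independent exact copies of $f(X_\infty)$, if the copies need not be made one at a time?*

Let $\mathcal P$ be a class of cycle laws. An *exact $n$-sampler* for $\mathcal P$ reads iid cycles, may use auxiliary randomness, and stops after $N<\infty$ cycles almost surely. Its output must have distribution $\pi^{\otimes n}$ under every law in $\mathcal P$. We count cycles only, and real arithmetic is free. Let $\mathcal P(p,M)$ consist of all laws on finite non-empty sequences in $\mathcal X$ with $E\tau^p\le M$ and all $\pi_j>0$. Each such law arises from a function of a Harris chain, whose state is the current cycle and the position in it.

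Our answer is that, at every law in $\mathcal P(p,M)$ with $E\tau^p<M$, the best possible cost is

$$E(N\wedge t)\asymp\min\{t,\ n+\sqrt n\,t^{1/p}\},\qquad n,t\ge1. \tag{1}$$

The constants depend on $p$, $M$, $f$ and the law, but not on $n$ or $t$. For each $n$, one sampler attains (1) for all $t$ and all such laws. We point out three features.

i) If $p\ge2$, then $N/n$ is tight, even though $EN=\infty$. Two nested drift conditions are enough for this.

ii) If $p<2$, the cost has order $n^{p/(2p-2)}$. This is the square root of the order $n^{p/(p-1)}$ that repetition of any one-draw sampler reaches with probability bounded away from zero.

iii) The case $p\le2$ follows from a general result, Theorem 6. Given a bound on $E\tau$, it turns estimators of $\pi$ with guaranteed accuracy into an exact $n$-sampler. For polynomial rates no faster than the parametric one, the cost is of the same order as estimating $\pi$ to within $n^{-1/2}$.

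The square root in (1) has a simple origin. A cycle of length $t^{1/p}$ and probability $1/t$ can go unseen for about $t$ cycles, yet it moves $\pi$ by about $t^{1/p-1}$. Separate samplers pay for this possibility $n$ times. The joint law of $n$ finite-valued draws moves only $\sqrt n$ times as much as the law of one.

Finite expected cost is available with more structure. For instance, Lee, Doucet and Łatuszyński (2014) obtain it for uniformly ergodic chains with an atom, by simulating repeatedly from a given state. Our lower bounds do not apply to such methods. Glynn and Rhee (2014) construct unbiased estimators of stationary means, rather than exact draws. Axelrod et al. (2022) generate many samples jointly from an unknown law, but allow an error in total variation.

Our construction uses Bernoulli factories (Keane and O'Brien (1994)). It borrows increasing lower approximations from Nacu and Peres (2005), and randomized telescoping from unbiased estimation. The new step is to approximate all the binomial probabilities from below at once, including the exponentially small ones, at a cost that scales correctly in $n$. Our constants are large, and we make no claim of practical efficiency.

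Section 2 develops the general algorithm. Section 3 proves (1), and Section 4 derives the required moment bound from drift conditions.

## 2 A Replication Algorithm

An *$x$-coin* is a source of independent Bernoulli($x$) variables, called flips. The letter $A$ denotes absolute constants that may change from line to line. We use the following result of Huber (2016, Theorem 1).

**(H)** Let $a>1$ and $\varepsilon\in(0,1)$ be known. Given an $x$-coin with $ax\le1-\varepsilon$, one can flip an $ax$-coin using at most $9.5a/\varepsilon$ flips on average.

For $a\le1$ a single flip suffices.

Suppose that a procedure calls a subroutine $S$ times, with costs $F_1,F_2,\dots$. Each call uses fresh randomness, and the decision to make it depends only on the past. If $\psi$ is concave and non-decreasing with $\psi(0)=0$, then subadditivity and Wald's identity give

$$E\psi\Big(\sum_{i\le S}F_i\Big)\le ES\;E\psi(F_1). \tag{2}$$

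The first lemma is essentially the algorithm of Blanchet and Meng, with a general weight in place of the cycle length.

**Lemma 1** *There is an absolute constant $c_0>0$ with the following property. From iid copies of a pair $(Z,I)$ with $Z\ge0$ and $\|Z\|_4\le12$, one can return a value with sub-probability law $c_0E(Z;I\in\cdot)$, and otherwise return nothing. The number $F$ of copies used satisfies $EF^{2/3}\le A$. In particular, this flips a $c_0EZ$-coin.*

**Proof.** For integers $l\ge0$ put $g(l)=2\cdot13^4(1+l)^{-4}$, and let $c_0=1/\sum_lg(l)$. Choose $l$ with probability $c_0g(l)$. A trial draws $(Z,I)$ and succeeds with probability $1\wedge(Z-l)^+$. Its overall success probability satisfies $r_l\le P(Z>l)\le g(l)/2$.

Flip an $r_l/g(l)$-coin using (H). On heads, repeat trials until one succeeds, and return its $I$. The output law is as claimed, because $\sum_l1\wedge(Z-l)^+=Z$. Given $l$, the expected number of trials is at most $1+20/g(l)$. By Jensen's inequality,

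$$EF^{2/3}\le c_0\sum_lg(l)\big(1+20/g(l)\big)^{2/3}<\infty .\qquad\blacksquare$$

We also need division of coins. This is known; see Nacu and Peres (2005, Proposition 18) and Morina (2021). The proof uses the Bernoulli race of Dughmi et al. (2017).

**Lemma 2** *Given an $\alpha$-coin and a $\beta$-coin with $\beta>0$ and $\alpha\le\frac{39}{40}\beta$, one can flip an $\alpha/\beta$-coin using at most $A/\beta$ flips on average.*

**Proof.** Repeatedly choose one of the two coins at random and flip it, until a head occurs. The identity of the last coin is a flip with $x=\alpha/(\alpha+\beta)$, at mean cost at most $2/\beta$. Since $2x\le78/79$, (H) gives a $2x$-coin. Now $\alpha/\beta=\sum_{i\ge1}2^{-i}(2x)^i$, so choose $i$ with probability $2^{-i}$ and require $i$ heads. ■

Next we reduce the problem to coins whose bias lies in $[1/4,3/4]$. Suppose that $E\tau\le\mu$ for a known $\mu$, and put $\rho_j=P(W_j\ge1)/\mu$. One cycle yields one flip of a $\rho_j$-coin. Take either $w_j=\pi_j$ for all $j$, or $w_j=EW_j/\mu$ for all $j$. In both cases $0<\rho_j\le w_j\le1$. A *batch* consists of $n$ independent flips with bias

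$$\theta_j=\tfrac14+\tfrac12w_j .$$

**Proposition 3** *If for each $j$ a batch can be generated from $N_j<\infty$ cycles, then there is an exact $n$-sampler such that, for all $t>0$,*

$$E(N\wedge t)\le K\big\{n\wedge t+\max_jE(N_j\wedge t)\big\},\qquad K=A\mu\sum_j\rho_j^{-2}.$$

**Proof.** Drop the index $j$. Mixing the two available coins gives a coin with bias

$$z=\tfrac23(1-\theta)+\tfrac13\rho=\tfrac12-\tfrac13(w-\rho)\le\tfrac12 .$$

For $u>1$, (H) gives a $2uz/(1+u)$-coin at mean cost at most $19(1+u)$. Complementing it and multiplying by $(1+u)/(2u)$ gives the bias $\frac13(w-\rho)+\frac1{2u}$.

Let $G$ be the number of $\rho$-flips up to and including the first head, and take $u=\frac32G(G+1)$. Since $EG(G+1)=2/\rho^2$, we obtain, at mean cost at most $A/\rho^2$, a coin with bias

$$\tfrac13\Big(w-\rho+E\frac1{G(G+1)}\Big).$$

From $G$ and one more $\rho$-flip we can also flip a coin with bias $\frac13\rho\,E\frac1{G+1}$. Because $P(G=g)=\rho P(G\ge g)$,

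$$E\frac1{G(G+1)}+\rho\,E\frac1{G+1}=\rho\sum_{g\ge1}\frac{P(G\ge g)+P(G<g)}{g(g+1)}=\rho .$$

An equal mixture of these two coins therefore has bias $w/6$.

To draw from $\pi$, choose $j$ uniformly and flip the $w_j/6$-coin, repeating until a head occurs. Each $j$ is tried $6/\sum_iw_i\le6\mu$ times on average. Hence $n$ draws use at most $A\mu n/\rho_j^2$ flips of the $\theta_j$- and $\rho_j$-coins on average. Supply the $\theta_j$-flips from successive independent batches. The expected number of these batches is at most $1+A\mu/\rho_j^2$, and (2) completes the proof. ■

We shall generate batches under the following assumption.

**(E)** There is a function $m:(0,1]\to[1,\infty)$, with $\varepsilon^2m(\varepsilon)$ non-increasing, such that for every $j$ and $\varepsilon$ we have an estimator of $\pi_j$ using at most $m(\varepsilon)$ cycles. Under every law in $\mathcal P$, its error is at most $\varepsilon$ with probability at least $7/8$.

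The next lemma follows the confidence-interval method of Devroye et al. (2016, Section 4.2).

**Lemma 4** *Under (E), from at most $8m(\varepsilon)$ cycles one can compute $\hat\pi_j\in[0,1]$ with*
$$E\exp\{(\hat\pi_j-\pi_j)^2/(16\varepsilon^2)\}\le2 .$$

**Proof.** If $l\ge0$ and $2^l\varepsilon\le1$, then $m(2^l\varepsilon)\le4^{-l}m(\varepsilon)$. So the same cycles can be split into $8\cdot4^l$ groups, each giving an estimate of accuracy $2^l\varepsilon$. Let $J_l$ be the closed interval of radius $2^l\varepsilon$ about their median. Hoeffding's inequality gives $P(\pi_j\notin J_l)\le e^{-2\cdot4^l}$. For larger $l$ put $J_l=[0,1]$.

Let $\hat\pi_j$ be the least point of $\bigcap_{i\ge l}J_i$, for the least $l$ that makes this set non-empty. If $l^*$ is the least $l$ for which the set contains $\pi_j$, then $|\hat\pi_j-\pi_j|\le2^{l^*+1}\varepsilon$. Also $l^*=l+1$ implies $\pi_j\notin J_l$. The expectation is thus at most $e^{1/4}+\sum_{l\ge0}e^{-4^l}<2$. ■

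Fix $j$ and let $\theta=\frac14+\frac12\pi_j$. To generate a batch, it suffices to sample its number of heads. Write the binomial probabilities as $q_i=B_ie^{-\kappa_i(\theta)}$, $0\le i\le n$, where

$$B_i=\binom ni\Big(\frac in\Big)^i\Big(1-\frac in\Big)^{n-i},\qquad \kappa_i(x)=i\log\frac{i}{nx}+(n-i)\log\frac{n-i}{n(1-x)} .$$

Abbreviate $\kappa_i=\kappa_i(\theta)$. The bound of relative entropy by the $\chi^2$ distance, and Chernoff's bound, give respectively

$$\sum_iq_i\kappa_i\le1,\qquad\sum_{i:\,\kappa_i>x}q_i\le2e^{-x}\quad(x\ge0). \tag{3}$$

For $k\ge1$, apply Lemma 4 with $\varepsilon_k=2^{-k}/(128\sqrt n)$, and put $\hat\theta_k=\frac14+\frac12\hat\pi_j$. Substituting $\hat\theta_k$ for $\theta$ may put too much mass in the binomial tails. We compensate by narrowing the distribution slightly:

$$L_k(i)=B_i\exp\big\{-2^{-k}-(1+2^{-k})\kappa_i(\hat\theta_k)\big\}.$$

Set $L_0=0$ and $D_k=L_k-L_{k-1}$, using independent estimates for the two terms. One copy of the random vector $D_k$ costs at most $16m(\varepsilon_k)$ cycles. Write $D_k^\pm$ for its positive and negative parts.

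**Lemma 5** *For every $i$, $EL_k(i)\to q_i$ as $k\to\infty$. For every $i$ and $k\ge1$, we have $ED_k^+(i)>0$ and*

$$\|D_k(i)\|_4\le6\cdot2^{-k}(1+\kappa_i)q_i,\qquad ED_k^-(i)\le\tfrac{39}{40}ED_k^+(i). \tag{4}$$

**Proof.** Put $\delta=2^{-k}$, $s=\delta(1+\kappa_i)$, $y=i/n$ and $\Delta=|\hat\theta_k-\theta|$. By Lemma 4, the variable $\xi=4096\,n\Delta^2/\delta^2$ satisfies $Ee^\xi\le2$.

On $[1/4,3/4]$ we have $|\kappa_i'(x)|\le6n|x-y|$, and Pinsker's inequality gives $\kappa_i\ge2n(\theta-y)^2$. Hence, for $0<\eta\le1$,

$$|\kappa_i(\hat\theta_k)-\kappa_i|\le6n|\theta-y|\Delta+3n\Delta^2\le\eta\kappa_i+8n\Delta^2/\eta .$$

Taking $\eta=\delta/16$ yields

$$L_k(i)=q_ie^{-s+R},\qquad|R|\le\delta\kappa_i/8+\delta\xi/16 . \tag{5}$$

Jensen's inequality gives $Ee^{\delta\xi/16}\le2^{\delta/16}$ and $Ee^{-\delta\xi/16}\ge2^{-\delta/16}$. Therefore

$$q_ie^{-9s/8}\le EL_k(i)\le q_ie^{-7s/8}, \tag{6}$$

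which proves the convergence.

By (5), $-s+R\le\xi/16$ and $|-s+R|\le\frac98s(1+\xi/16)$. Thus $|L_k(i)-q_i|\le\frac98sq_ie^{\xi/8}$, and so $\|L_k(i)-q_i\|_4\le2sq_i$. At level $k-1$ the corresponding bound is $4sq_i$, which also holds for $L_0=0$. This proves the first part of (4).

Applying (6) at levels $k$ and $k-1$ gives

$$ED_k(i)\ge(1-e^{-5s/8})EL_k(i)>0,$$

and this is immediate for $k=1$. If $s\ge1$, use $D_k^+\le L_k$ to get $ED_k(i)\ge0.4\,ED_k^+(i)$. If $s<1$, concavity, (6) and the first part of (4) give

$$ED_k(i)\ge(1-e^{-5/8})e^{-9/8}sq_i\ge0.15\,sq_i\ge ED_k^+(i)/40 .$$

Both cases imply the second part of (4). ■

Lemma 5 expresses $q$ as the sum of the positive measures $ED_k$, and this leads to an algorithm. By (3) and (4), the variables

$$Z=2^k\sum_iD_k^+(i),\qquad Z_i^\pm=2^kD_k^\pm(i)/B_i$$

satisfy $\|Z\|_4\le12$ and $\|Z_i^\pm\|_4\le6(1+\kappa_i)e^{-\kappa_i}\le6$. So Lemma 1 applies to each of them.

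**Algorithm B**

STEP 1 Choose $k\ge1$ with probability $2^{-k}$.

STEP 2 Apply Lemma 1 to $(Z,I)$, where $I$ is drawn with probabilities proportional to $D_k^+(\cdot)$, and is arbitrary if $Z=0$. If nothing is returned, go to STEP 1. Otherwise call the value $i$.

STEP 3 Lemma 1 provides coins with biases $\beta_i^\pm=c_0EZ_i^\pm$. Use Lemma 2 to flip a $\beta_i^-/\beta_i^+$-coin. On heads, go to STEP 1. On tails, return $i$ heads and $n-i$ tails in uniformly random order.

**Theorem 6** *Suppose that (E) holds, and that every law in $\mathcal P$ has $E\tau\le\mu$ and all $\pi_j>0$. Then Algorithm B and Proposition 3 give an exact $n$-sampler for $\mathcal P$. For all $\varepsilon\in(0,1]$ it satisfies*

$$P\big(N>m(\varepsilon)\big)\le\frac{E(N\wedge m(\varepsilon))}{m(\varepsilon)}\le K\sqrt n\,\varepsilon,\qquad K=A\mu\sum_j\rho_j^{-2}.$$

**Proof.** A round of Algorithm B chooses $k$ and returns $i$ with probability

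$$2^{-k}\cdot c_02^kED_k^+(i)\cdot\Big(1-\frac{ED_k^-(i)}{ED_k^+(i)}\Big)=c_0ED_k(i).$$

The sum over $k$ is $c_0q_i$. Hence the output is an exact batch, and the number of rounds has mean $1/c_0$.

Fix $k$, and let $F$ be the number of copies of $D_k$ used in a round. We claim that $EF^{3/5}\le A$. For STEP 2 this follows from Lemma 1. STEP 3 is reached with the value $i$ with probability $B_i\beta_i^+$. By Lemmas 1 and 2 and by (2), its cost then has $2/3$-moment at most $A/\beta_i^+$, and hence $3/5$-moment at most $A(\beta_i^+)^{-9/10}$. Since $\beta_i^+\le Ae^{-\kappa_i/2}$, its contribution is at most

$$A\sum_iB_i(\beta_i^+)^{1/10}\le A\sum_iq_ie^{19\kappa_i/20}\le A,$$

where the last step uses (3). This proves the claim. In particular, every round terminates.

Put $y=128\sqrt n\,\varepsilon$, so that $\varepsilon/\varepsilon_k=2^ky$. If $2^ky\le1$, then (E) gives $m(\varepsilon_k)/m(\varepsilon)\le(2^ky)^2$. A round costs at most $16Fm(\varepsilon_k)$ cycles. Using $1\wedge x\le1\wedge x^{3/5}$ and (2), the cost $N_j$ of a batch satisfies

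$$\frac{E(N_j\wedge m(\varepsilon))}{m(\varepsilon)}\le A\sum_{k\ge1}2^{-k}\min\{1,(2^ky)^{6/5}\}\le Ay .$$

Finally, $\varepsilon^2m(\varepsilon)\ge m(1)\ge1$, so $n\wedge m(\varepsilon)\le\sqrt{n\,m(\varepsilon)}\le\sqrt n\,\varepsilon\,m(\varepsilon)$. Now apply Proposition 3. ■

Conversely, suppose that an exact $n$-sampler stops within $t$ cycles with probability at least $15/16$. By Chebyshev's inequality, its output frequencies estimate $\pi_j$ to within $2/\sqrt n$, from $t$ cycles, with probability at least $7/8$. So exact replication cannot be cheaper than estimation.

## 3 Moment Conditions

Theorem 6 will give the upper bound in (1) for $p\le2$, and therefore linear cost for all $p\ge2$. The sharp dependence on $t$ for $p>2$ needs a second batch algorithm. It rests on the fact that a known Poisson component makes an unknown one cheaper to simulate.

**Lemma 7** *Let $a,b>0$ be known and put $\sigma=b/\sqrt a$. Given an $x$-coin, one can sample from the Poisson$(a+bx)$ law using at most $A(\sigma+\sigma^2)$ flips on average.*

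**Proof.** If $b>a$, add a Poisson$(a)$ variable to the number of heads in a Poisson$(b)$ number of flips. The mean cost is $b\le\sigma^2$. If $b\le a$ and $\sigma>1$, divide $a$ and $b$ into $\lceil\sigma^2\rceil$ equal parts and add independent samples. It therefore suffices to obtain cost $A\sigma$ when $\eta=b/a\le1$ and $\sigma\le1$.

Let $J$ be Poisson$(a)$ and put $u_i=\eta(i-a)$. The target probability of $i$ is

$$P(J=i)\exp\{u_ix-i\eta^2y\},\qquad y=\frac{\eta x-\log(1+\eta x)}{\eta^2}=x^2\int_0^1\frac{s\,ds}{1+\eta sx}.$$

Propose $i$ with probability proportional to $P(J=i)e^{u_i^+}$. Accept it with probability $\exp\{-(u_i^+-u_ix)-i\eta^2y\}$.

To implement the acceptance step, note that $u_i^+-u_ix$ equals $|u_i|x$ or $|u_i|(1-x)$. An $e^{-cz}$-coin is obtained by requiring all of a Poisson$(c)$ number of $z$-flips to be tails. A $1/(1+z)$-coin is obtained by racing a $z$-coin against a coin that always shows heads, as in Lemma 2. Taking $s$ uniform, we get a $y$-coin at bounded mean cost.

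The expected number of times that $i$ is proposed is $P(J=i)e^{u_i^+}$. Also $\eta^2J\le|u_J|+\sigma^2$. So the mean number of flips is at most

$$A\,E\big[e^{u_J^+}(|u_J|+\sigma^2)\big]\le A\sigma .$$

Here we used the Cauchy–Schwarz inequality, together with $Eu_J^2=\sigma^2$ and $Ee^{2u_J}=\exp\{a(e^{2\eta}-1-2\eta)\}\le e^5$. ■

Let $p>2$ and $E\tau^p\le M$. Take $\mu=M$ and $w_j=EW_j/M$, and fix $j$. With $r=2^{1-p}<1/2$, write

$$\theta_j=\frac14+\sum_{k\ge0}r^kx_k,\qquad x_k=\frac{E(W_j;\,2^k\le W_j<2^{k+1})}{2Mr^k}\le\frac12 .$$

One cycle gives a flip with bias $2^{-k-1}E(W_j;\,2^k\le W_j<2^{k+1})$. Multiplying by $2^{kp}/M$ through (H) gives an $x_k$-coin, at a mean cost of at most $19\cdot2^{kp}$ cycles.

Choose $\alpha_k$ proportional to $2^{-k(p-2)/2}$ with $\sum_{k\ge0}\alpha_k=1/8$. Let $k_0$ be the least $k\ge0$ with $\sqrt n\,r^k\le1$. The mixture $x=(1-r)\sum_{k\ge k_0}r^{k-k_0}x_k$ can also be flipped.

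**Algorithm P**

STEP 1 For each $k<k_0$, apply Lemma 7 to the $x_k$-coin, with $a=n\alpha_k$ and $b=nr^k$.

STEP 2 Apply Lemma 7 to the $x$-coin, with $a=n(\frac14-\sum_{k<k_0}\alpha_k)$ and $b=nr^{k_0}/(1-r)$.

STEP 3 Add the results, obtaining a Poisson$(n\theta_j)$ variable. Throw that many points independently and uniformly into $n$ cells, and return the $n$ occupancy indicators.

The output consists of $n$ independent flips with bias $z=1-e^{-\theta_j}<0.53$. To convert them, write

$$\theta_j=\sum_{i\ge1}\frac{0.6^i}{i}\Big(\frac z{0.6}\Big)^i .$$

The coefficients sum to $\log2.5<1$. Choose $i$ with probability $0.6^i/i$ and require $i$ heads from the $z/0.6$-coin supplied by (H). If no $i$ is chosen, return tails. This gives a $\theta_j$-flip at bounded mean cost, so a batch takes at most $A$ runs of Algorithm P on average.

**Theorem 8** *Let $p>1$. For every $n$ there is an exact $n$-sampler for $\mathcal P(p,M)$ such that, under each law in the class,*

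$$E(N\wedge t)\le K\min\{t,\ n+\sqrt n\,t^{1/p}\}\qquad\text{for all }t\ge1 .$$

*The constant $K$ depends only on $p$, $M$ and $\sum_jP(W_j\ge1)^{-2}$.*

**Proof.** The bound by $t$ is trivial. First let $p\le2$. Estimate $\pi_j$ by the fraction of time spent at the value $j$ during $l$ cycles. Since $\tau\ge1$, the error is at most the absolute value of the average of $l$ copies of $W_j-\pi_j\tau$. This variable is centered and is bounded in absolute value by $\tau$.

For independent centered variables and $1\le p\le2$, von Bahr and Esseen (1965) proved that $E|\sum_iY_i|^p\le2\sum_iE|Y_i|^p$. The error therefore exceeds $\varepsilon$ with probability at most $2Ml^{1-p}\varepsilon^{-p}$. Hence (E) holds with

$$m(\varepsilon)=2(16M\varepsilon^{-p})^{1/(p-1)}.$$

Setting $t=m(\varepsilon)$ in Theorem 6 gives $E(N\wedge t)\le K\sqrt n\,t^{1/p}$ for $t\ge m(1)$. Enlarging $K$ covers $1\le t<m(1)$.

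Now let $p>2$. In STEP 1 of Algorithm P we have $\sigma^2=nr^{2k}/\alpha_k>1$. The expected number of cycles in that step is therefore at most

$$A\sum_{k<k_0}\frac{nr^{2k}2^{kp}}{\alpha_k}\le An\sum_{k\ge0}\frac{2^{-k(p-2)}}{\alpha_k}\le Kn .$$

In STEP 2 we have $a\ge n/8$, so $\sigma\le6\sqrt n\,r^{k_0}\le6$. On average, at most $A\sqrt n\,r^{k_0}$ flips of the $x$-coin are made. The cost $F$ of one such flip satisfies

$$E(F\wedge t)\le r^{-k_0}\sum_{k\ge0}r^k\min\{t,19\cdot2^{kp}\}\le Ar^{-k_0}t^{1/p},$$

as one sees by splitting the sum at $2^k=t^{1/p}$. By (2), STEP 2 contributes at most $A\sqrt n\,t^{1/p}$. Applying (2) once more, and then Proposition 3, finishes the proof. ■

We now show that this cannot be improved. The perturbation by a rare large value is familiar from lower bounds for mean estimation; see Devroye et al. (2016, Theorem 3.1).

**Theorem 9** *Let $p>1$, and fix a law in $\mathcal P(p,M)$ with $E\tau^p<M$. There is $c>0$ such that, under this law and for all $n,t\ge1$:*

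*a) every exact $n$-sampler for $\mathcal P(p,M)$ has $E(N\wedge t)\ge c\min\{t,\ n+\sqrt n\,t^{1/p}\}$;*

*b) if it consists of $n$ independent runs of an exact $1$-sampler, then $E(N\wedge t)\ge c\min\{t,\ n\,t^{1/p}\}$.*

**Proof.** Positive constants $c$ below do not depend on $n$, $t$ or the sampler. Put $\gamma=\min\{1/2,M-E\tau^p\}$, $\varepsilon=\gamma/t$ and $l=\lfloor t^{1/p}\rfloor$. Replace each cycle, independently with probability $\varepsilon$, by a fixed cycle of length $l$ on which $f=1$. The resulting law $Q$ belongs to $\mathcal P(p,M)$. It increases $\pi_1$ by

$$\Delta=\frac{\varepsilon l(1-\pi_1)}{(1-\varepsilon)E\tau+\varepsilon l}\ge c\,t^{1/p-1}.$$

Run the sampler on both sequences with the same auxiliary randomness. The runs agree if none of the first $N$ cycles is replaced. Hence every event $B$ concerning the output satisfies

$$Q(B)\ge E\big((1-\varepsilon)^N;B\big), \tag{7}$$

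and consequently

$$P(B)-Q(B)\le1-E(1-\varepsilon)^N\le E(N\wedge t)/t . \tag{8}$$

Let $S$ count the outputs equal to $1$, and take $B=\{S\le k\}$ with $k=\lfloor(n-1)\pi_1\rfloor$. By exactness,

$$P(B)-Q(B)=\int_{\pi_1}^{\pi_1+\Delta}n\binom{n-1}{k}x^k(1-x)^{n-1-k}\,dx .$$

By Stirling's formula, the integrand is at least $c\sqrt n$ for $0\le x-\pi_1\le(1-\pi_1)/(2\sqrt n)$. So the integral is at least $c\min\{1,\sqrt n\,\Delta\}$, and (8) gives

$$E(N\wedge t)\ge c\min\{t,\sqrt n\,t^{1/p}\}. \tag{9}$$

For the linear term, use the perturbation corresponding to $t=1$, so that $\Delta$ is a constant. Take $B=\{S\le n(\pi_1+\Delta/2)\}$ and $s=n\Delta^2/2$. Hoeffding's inequality and (7) give

$$P(N\le s)\le P(B^c)+2^sQ(B)\le(1+2^s)e^{-s}.$$

This is at most $1/2$ for all large $n$, and then $E(N\wedge t)\ge c\,(n\wedge t)$ for every $t\ge1$. For the finitely many remaining $n$, the same bound follows from (9). Together with (9), this proves a).

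For b), apply (8) to a single run, with $B$ the event that its output is not $1$. Its cost $N'$ satisfies $E(1-\varepsilon)^{N'}\le1-\Delta$. By independence and (8),

$$E(N\wedge t)/t\ge1-(1-\Delta)^n\ge\tfrac12\min\{1,n\Delta\}.\qquad\blacksquare$$

Theorems 8 and 9 prove (1). Put $a_n=n^{\max\{1,\,p/(2p-2)\}}$. Markov's inequality shows that $N/a_n$ is tight for our samplers. Taking $t=a_n$ in a) shows that no exact samplers can have $N/a_n\to0$ in probability. Letting $t\to\infty$ in a) shows that the infinite mean found by Blanchet and Meng is shared by every exact sampler for this class.

**Remark** The finite range of $f$ is essential. If $f$ has countably infinitely many values, put the added cycle at a value $j$, and let $B$ be the event that $j$ is not output. Then $P(B)-Q(B)\ge1-n\pi_j-(1-\Delta)^n$. Choosing values with $\pi_j\to0$ in (8) gives the bound in b) for every exact $n$-sampler.

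## 4 Drift Conditions

The second moment, which is the threshold for linear cost, is controlled by the two drift conditions that Blanchet and Meng use. We derive the bound directly, because their Proposition 4 needs an extra factor of two. For the chain that counts down to $C=\{0\}$, its hypotheses hold with $h_1(x)=x$ and $h_2(x)=x(x+1)/2$, while the squared hitting time is $x^2$.

**Corollary 10** *Let $X$ and $f$ be as in Section 1. Suppose that there are functions $h_1,h_2:\mathcal X\to[0,\infty)$ and constants $b_1,b_2\ge0$ such that*

$$Ph_1\le h_1-1+b_1I_C,\qquad Ph_2\le h_2-h_1+b_2I_C .$$

*Then*

$$E\tau^2\le2\Big\{v(h_2)+\frac{b_2}\lambda+\frac{b_1}\lambda\Big(v(h_1)+\frac{b_1}\lambda\Big)\Big\}<\infty .$$

*Given any upper bound for this expression, $n$ independent exact copies of $f(X_\infty)$ can be generated from $N$ cycles, where $P(N>xn)\le K/\sqrt x$ for all $n,x\ge1$. The constant $K$ depends on neither $n$ nor $x$.*

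**Proof.** Put $R(x,\cdot)=P(x,\cdot)-\lambda I_C(x)v(\cdot)$ and $U=\sum_{k\ge0}R^k$. Iterating $1=R1+\lambda I_C$ gives $UI_C\le1/\lambda$. Since $R\le P$, iterating the drift inequalities gives

$$U1\le h_1+b_1/\lambda,\qquad Uh_1\le h_2+b_2/\lambda .$$

Now $vR^k1=P(\tau>k)$, so

$$\tfrac12E\tau^2\le\sum_{k\ge0}(k+1)P(\tau>k)=vU^21\le vUh_1+(b_1/\lambda)\,vU1 .$$

This proves the moment bound. It is finite because $\lambda v(h_i)\le Ph_i(x)<\infty$ for $x\in C$. The last assertion is Theorem 8 with $p=2$ and $t=xn$, followed by Markov's inequality. ■
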